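# Nonlinear Invariant Components in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider zero-shot prediction in a linear model whose coefficients and covariate covariance both change over time. Invariant subspace decomposition (ISD) gives a linear predictor that is never harmful under unbounded drift of the coefficients, but it is nonzero only if the covariance matrices share a block structure. We ask what can be predicted safely when they do not. We show that ISD has a closed form on the space of all square-integrable predictors. For Gaussian covariates its invariant component, which is in general nonlinear, is the uniformly best never harmful predictor. Suppose that the precision matrix of the $p$ covariates varies in $K$ generic directions. Every never harmful linear predictor is then zero already for $K=1$, whereas the nonlinear component is nonzero for $K<p$ and zero for $K>p$. Our main result is that it loses at most a fraction $CK/\rho$ of the variance explained by an oracle that knows the test covariance, where $\rho$ is the effective rank of the covariance changes. This order is sharp and does not depend on the number of drifting coefficients. For random directions, an isotropic test covariance and a fixed number of drifting coefficients, the threshold for matching the oracle asymptotically is $K=p/2$.

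## 1 Introduction

When a regression relationship changes over time, one can try to isolate the part that does not change and predict with it until new labels arrive. Lazzaretto et al. (2025) develop this idea for the model

$$Y_t=X_t^\top\gamma_t+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid X_t]=0,\qquad \operatorname{Var}(X_t)=\Sigma_t. \tag{1}$$

Their invariant subspace decomposition splits $\mathbb R^p$ into subspaces $\mathcal S^{\rm inv}$ and $\mathcal S^{\rm res}$. The two corresponding parts of $X_t$ are uncorrelated at all times, and $\gamma_t$ moves only along $\mathcal S^{\rm res}$. The component $\beta^{\rm inv}$ of $\gamma_t$ in $\mathcal S^{\rm inv}$ is *never harmful*: its explained variance stays nonnegative however far $\gamma_t$ drifts. The maximin effect of Meinshausen and Bühlmann (2015) guarantees this only on the convex hull of the observed parameters.

ISD requires that the matrices $\Sigma_t$ can be jointly block diagonalized, and so does its extension to bandits (Lazzaretto et al., 2026). Without common blocks, any drift forces $\beta^{\rm inv}=0$. We ask whether this means that no safe prediction exists, or only that no safe *linear* prediction exists.

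Earlier work gives little reason to expect a gain from nonlinearity in a linear model. In causal models with sufficiently rich interventions, regression on an invariant subset is worst-case optimal among all predictors (Rojas-Carulla et al., 2018; Kühne et al., 2026). Nonlinear predictors can also appear invariant on the training environments and then fail on new ones (Rosenfeld et al., 2021). Closer to our approach, Blanchard et al. (2011) and Zuo and Wang (2026) adapt the predictor to an unlabeled sample from the test environment, and Wu et al. (2024) characterize invariance through density ratios between environments. We have only the single covariate vector at which we predict, and we require protection against unbounded drift.

We carry out ISD in the space of all square-integrable functions of the covariates. There the second-moment operators of different time points commute, and a unique largest invariant subspace always exists (Theorem 1). In model (1) with Gaussian covariates, the resulting component $f^{\rm inv}$ dominates every never harmful predictor, including $\beta^{\rm inv}$ (Theorem 2).

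We then determine how much variance $f^{\rm inv}$ explains. The benchmark is the variance $V^*$ that can be guaranteed when the test covariance is known. Theorem 4, our main result, bounds the loss relative to $V^*$ for arbitrary covariance changes. Theorems 3 and 5 give the following picture when the precision matrix varies in $K$ random directions, the test covariance is the identity and the drift has fixed dimension.

| Number of directions | Best never harmful linear predictor | $f^{\rm inv}$ |
|---|---|---|
| $K\ge1$ and $K/p\to\alpha<1/2$ | $0$ | $(1-o(1))V^*$ |
| $K<p$ and $K/p\to\alpha>1/2$ | $0$ | positive, on average bounded away from $V^*$ |
| $K>p$ | $0$ | $0$ |

Several of our tools are classical. We condition on the likelihood ratios between time points, which are sufficient (Bahadur, 1954) and form a generalized propensity score (Imbens, 2000). Theorem 2 uses the completeness argument of Lehmann and Scheffé (1950). The thresholds $p$ and $p/2$ come from a link to phase retrieval, where they are known as the thresholds for almost everywhere recovery (Huang et al., 2021) and weak recovery (Mondelli and Montanari, 2019). Theorem 4 is related to the equivalence of ensembles (Diaconis and Freedman, 1988), but it allows a number of constraints proportional to the dimension and needs no product structure. We are not aware of an earlier bound of this kind.

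Section 2 constructs the decomposition, Section 3 treats optimality and existence, and Section 4 bounds the explained variance. The proofs are in the appendix.

## 2 Invariant subspace decomposition in function space

The construction does not need a linear model.

**Setting 1.** For $t\in[n]$, let $(X_t,Y_t)\in\mathbb R^p\times\mathbb R$ be independent, with $Y_t=m_t(X_t)+\epsilon_t$, $\mathbb E[\epsilon_t\mid X_t]=0$ and $\mathbb E\epsilon_t^2<\infty$. The laws $P_t$ of $X_t$ are mutually absolutely continuous. With $\bar P:=\frac1n\sum_tP_t$, all $m_t$ belong to $\mathcal H:=L^2(\bar P)$.

Let $\ell_t:=dP_t/d\bar P\in(0,n]$ and $\mathcal T:=\sigma(\ell_1,\dots,\ell_n)$. This $\sigma$-algebra contains what a covariate vector reveals about the time at which it was drawn. The conditional law given $\mathcal T$ is the same under every $P_t$, so we write $\mathbb E[\,\cdot\mid\mathcal T]$ without an index.

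### 2.1 Invariant and residual subspaces

We adapt two definitions of Lazzaretto et al. (2025), using second moments in place of covariances. A pair of closed subspaces with $\mathcal F+\mathcal F'=\mathcal H$ is a *decorrelating partition* if $\mathbb E_t[ff']=0$ for all $f\in\mathcal F$, $f'\in\mathcal F'$ and $t\in[n]$. The space $\mathcal F$ is *opt-invariant* if the minimizer of $\mathbb E(Y_t-f(X_t))^2$ over $f\in\mathcal F$ does not depend on $t$.

Let the entries of $g=(g_1,\dots,g_r)^\top$ be a basis of $\operatorname{span}\{m_t-m_s\}$, and define

$$\mathcal F^{\rm inv}:=\{f\in\mathcal H:\mathbb E[fg\mid\mathcal T]=0\},\qquad \mathcal F^{\rm res}:=\{a^\top g\in\mathcal H: a\text{ is }\mathcal T\text{-measurable}\}.$$

**Theorem 1.** *In Setting 1, $(\mathcal F^{\rm inv},\mathcal F^{\rm res})$ is a decorrelating partition and $\mathcal F^{\rm inv}$ is opt-invariant. The common minimizer is, for any $t$,*

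$$f^{\rm inv}=m_t-g^\top\,\mathbb E[gg^\top\mid\mathcal T]^\dagger\,\mathbb E[g\,m_t\mid\mathcal T]. \tag{2}$$

*If $(\mathcal F,\mathcal F')$ is any decorrelating partition with $\mathcal F$ opt-invariant, then $\mathcal F\subseteq\mathcal F^{\rm inv}$.*

Neither joint block diagonalization nor a uniqueness assumption is needed. The reason is that on $\mathcal H$ the role of $\Sigma_t$ is played by multiplication by $\ell_t$, and these operators commute.

### 2.2 Invariant component in the linear model

From now on we work in the following special case.

**Setting 2.** Setting 1 holds with $m_t(x)=x^\top\gamma_t$ and $X_t\sim N(0,\Sigma_t)$, $\Sigma_t\succ0$. Define

$$\mathcal D:=\operatorname{span}\{\gamma_t-\gamma_s\},\qquad \mathcal L:=\operatorname{span}\{\Sigma_t^{-1}-\Sigma_s^{-1}\},$$

with dimensions $r\ge1$ and $K\ge1$. A test regime $(\Sigma,\gamma)$ is *admissible* if $\Sigma\succ0$, $\Sigma^{-1}\in\Sigma_1^{-1}+\mathcal L$ and $\gamma\in\gamma_1+\mathcal D$.

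Admissibility takes the place of the generalization assumption of ISD. The system may move arbitrarily far, but only in directions in which it has moved before. One can guard against further directions by adding hypothetical regimes to the history.

Here $\mathcal T$ is generated by the quadratic forms $x^\top Ax$, $A\in\mathcal L$. The random matrix

$$M:=\mathbb E[XX^\top\mid\mathcal T]$$

is the same function of $X$ in every admissible regime, and $\mathbb E_\Sigma M=\Sigma$. It is therefore an unbiased estimate of the current covariance from one observation. If the columns of $W$ are a basis of $\mathcal D$, then (2) becomes $f^{\rm inv}=f_{\gamma_1}$, where

$$f_\beta(x):=x^\top\big(\beta-W(W^\top MW)^\dagger W^\top M\beta\big). \tag{3}$$

**Example 1.** Let $p=3$ and $\Sigma_t=\operatorname{diag}(a_t,a_t,c_t)$, where the points $(1/a_t,1/c_t)$ are not collinear. Let $\gamma_t=e_1+\delta_t(e_1+e_3)$ with $\delta_t$ not constant. Then $\mathcal T$ is generated by $s:=(x_1^2+x_2^2)/2$ and $x_3^2$, so $M=\operatorname{diag}(s,s,x_3^2)$ and

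$$f^{\rm inv}(x)=x_1-\frac{s}{s+x_3^2}\,(x_1+x_3).$$

The predictor uses $x_2$, although this covariate has coefficient zero and is independent of the other two. It is informative about their current scale.

## 3 Analysis of the zero-shot task

The explained variance of a predictor $f$ in the regime $(\Sigma,\gamma)$ is

$$\Delta\!\operatorname{Var}_{\Sigma,\gamma}(f):=\operatorname{Var}(Y)-\operatorname{Var}(Y-f(X))=2\operatorname{Cov}_\Sigma(X^\top\gamma,f(X))-\operatorname{Var}_\Sigma f(X).$$

We call $f$ *never harmful* if, in every admissible regime, it is square integrable and has nonnegative explained variance. Define

$$V(\Sigma):=\mathbb E_\Sigma\Big[\min_{b\in\gamma_1+\mathcal D}b^\top Mb\Big],\qquad V^*(\Sigma):=\min_{b\in\gamma_1+\mathcal D}b^\top\Sigma b.$$

An oracle that knows $\Sigma$ can guarantee the explained variance $V^*(\Sigma)$ by predicting with the minimizer $b^*$. It cannot guarantee more, since $V^*(\Sigma)$ is the entire signal variance when $\gamma=b^*$. Taking $b=b^*$ in the definition of $V$ shows that $0\le V\le V^*$.

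### 3.1 Uniform optimality

**Theorem 2.** *In Setting 2, the following holds in every admissible regime.*

*(i) $\operatorname{Cov}(Y-f^{\rm inv}(X),f^{\rm inv}(X))=0$ and $\Delta\!\operatorname{Var}_{\Sigma,\gamma}(f^{\rm inv})=V(\Sigma)$.*

*(ii) Every never harmful $f$ satisfies*

$$\Delta\!\operatorname{Var}_{\Sigma,\gamma}(f)=V(\Sigma)-\operatorname{Var}_\Sigma(f-f^{\rm inv}). \tag{4}$$

*The ISD predictor $x^\top\beta^{\rm inv}$ is never harmful, for orthogonal and non-orthogonal partitions alike.*

Part (i) says that $f^{\rm inv}$ is time-invariant in the sense of Lazzaretto et al. (2025). Part (ii) says that it is the best never harmful predictor in all regimes at once, and that it is unique up to a constant. The proof uses only a relatively open set of precision matrices. Competitors therefore gain nothing if safety is required only on the convex hull of the historical precision matrices.

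**Example 1 (continued).** A never harmful linear predictor $x^\top b$ must be uncorrelated with $X_1+X_3$ for all variances $a$ and $c$. Hence $b_1=b_3=0$, and then $b_2=0$ as well. In contrast, at $\Sigma=I$, polar coordinates give

$$V(I)=3\int_0^1\frac{z^2(1-z^2)}{1+z^2}\,dz=5-\frac{3\pi}2.$$

This is about 58% of $V^*(I)=1/2$.

### 3.2 Existence of an invariant component

The example relies on a symmetry, but the phenomenon is generic.

**Theorem 3.** *Fix $\Sigma_1$, $\mathcal D$ and $\gamma_1\notin\mathcal D$, and let $\mathcal L=\operatorname{span}\{A_1,\dots,A_K\}$. For Lebesgue almost all symmetric matrices $A_1,\dots,A_K$, the following holds.*

*(i) The only never harmful linear predictor is zero.*

*(ii) If $K\le p-1$, then $V(\Sigma)>0$ for all admissible $\Sigma$.*

*(iii) If $K\ge p+1$, then $f^{\rm inv}=0$ and every never harmful predictor is constant.*

Two generic covariance regimes are thus enough to rule out safe linear prediction, while safe nonlinear prediction survives $p$ of them. It fails once the quadratic forms determine $X$ up to sign, because $M=XX^\top$ then has rank one. For $K=p$ both outcomes occur: take $p=2$ and let $\mathcal L$ be the diagonal or the traceless matrices.

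## 4 Guarantees for the explained variance

### 4.1 Comparison with the oracle

A single observation can reveal the regime only if the covariance changes are spread over many directions. We measure this by the effective rank

$$\rho(\Sigma):=\min_{A\in\mathcal L\setminus\{0\}}\frac{\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2}{\|\Sigma^{1/2}A\Sigma^{1/2}\|^2}\in[1,p],$$

where $\|\cdot\|$ is the operator norm.

**Theorem 4.** *There is a universal constant $C$ such that, in Setting 2 and for every admissible $\Sigma$,*

$$V(\Sigma)\ge\Big(1-\frac{CK}{\rho(\Sigma)}\Big)V^*(\Sigma).$$

*Conversely, for every $K\ge1$ and every even $\rho\ge2$, there is a model with $\rho(I)=\rho$, $V^*(I)=1$ and $V(I)\le1-2K/(\rho+2K+2)$.*

The bound does not involve $r$, so all but one of the $p$ directions may drift. The matrices $\Sigma_t$ need not be close to each other or to a common block structure.

An accurate estimate of $\Sigma$, plugged into the oracle, would not prove the theorem. Any remaining correlation with the drift directions, however small, becomes harmful under unbounded drift. We therefore have to control the exact conditional covariance $M$, including its smallest eigenvalues. We do this with a Cramér–Rao argument on the level sets of the quadratic forms. Its main input is that the values of the forms do not allow one to guess a normal direction of the level set (Lemma 1).

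### 4.2 Random covariance changes

Call a random symmetric matrix *standard* if it is standard Gaussian for the Frobenius inner product. Let $\mathcal L$ be spanned by $K$ independent standard matrices.

If $K\le p$, then $\rho(I)\ge cp$ with probability tending to one (Appendix A.2). The relative loss in Theorem 4 is then at most $C\kappa^2K/p$. This holds simultaneously for all $\mathcal D$ and all admissible $\Sigma$ with condition number at most $\kappa$. For a fixed number of drifting directions, we can locate the point at which a loss first appears.

**Theorem 5.** *Let $\Sigma_1=I$, let $r$ be fixed, and let $\mathcal D$ and $\gamma_1$ be deterministic with $V^*(I)=1$. Let $\mathcal L$ be random as above, with $p\to\infty$ and $K/p\to\alpha<\infty$.*

*(i) If $\alpha<1/2$, then $\mathbb E\,V(I)\to1$.*

*(ii) If $\alpha>1/2$, then $\limsup\mathbb E\,V(I)\le1-q^2/(1+2q)$, where $q=1-1/(2\alpha)$.*

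### 4.3 Finite sample guarantee

The protection against drift persists when the coefficients are estimated. Suppose that $\mathcal D$ and the historical covariate laws are known, and let $\hat\gamma:=\frac1n\sum_t\Sigma_t^{-1}X_tY_t$.

**Proposition 1.** *In Setting 2, assume that $\mathbb E[\epsilon_t^2\mid X_t]\le\sigma^2$ and $\gamma_t^\top\Sigma_t\gamma_t\le\tau^2$ for all $t\in[n]$. If $\Sigma$ is admissible and $\Sigma\preceq\kappa\Sigma_t$ for all $t\in[n]$, then*

$$\mathbb E\Big[\inf_{\gamma\in\gamma_1+\mathcal D}\Delta\!\operatorname{Var}_{\Sigma,\gamma}(f_{\hat\gamma})\Big]\ge V(\Sigma)-\kappa(\sigma^2+3\tau^2)\frac{p-r}{n}.$$

## 5 Summary

A common block structure of the covariances is not necessary for never harmful prediction. In the Gaussian linear model, the best never harmful predictor is the invariant component of ISD in function space. It exists generically when $K<p$, and it nearly matches the oracle when $K$ is small compared with the effective rank of the covariance changes.

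Apart from Theorem 1, our results assume Gaussian covariates. We have not addressed the estimation of $\mathcal D$ and $\mathcal L$, the efficient computation of $M$, or the exact limit of $V$ for $1/2\le\alpha\le1$.

## References

- R. R. Bahadur. Sufficiency and statistical decision functions. *Ann. Math. Statist.*, 25, 1954.
- F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227, 2011.
- G. Blanchard, G. Lee and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.
- D. Cifuentes, C. Harris and B. Sturmfels. The geometry of SDP-exactness in quadratic optimization. *Math. Program.*, 182, 2020.
- P. Diaconis and D. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.*, 1, 1988.
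- M. Huang, Y. Rong, Y. Wang and Z. Xu. Almost everywhere generalized phase retrieval. *Appl. Comput. Harmon. Anal.*, 50, 2021.
- G. W. Imbens. The role of the propensity score in estimating dose-response functions. *Biometrika*, 87, 2000.
- L. Kühne, F. Schur and J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
- M. Lazzaretto, J. Peters and N. Pfister. Invariant subspace decomposition. *J. Mach. Learn. Res.*, 26, 2025. arXiv:2404.09962.
- M. Lazzaretto, J. Peters and N. Pfister. Invariance-based dynamic regret minimization. arXiv:2603.03843, 2026.
- E. L. Lehmann and H. Scheffé. Completeness, similar regions, and unbiased estimation, Part I. *Sankhyā*, 10, 1950.
- N. Meinshausen and P. Bühlmann. Maximin effects in inhomogeneous large-scale data. *Ann. Statist.*, 43, 2015.
- M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 19, 2019.
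- D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2nd edition, 2006.
- M. Rojas-Carulla, B. Schölkopf, R. Turner and J. Peters. Invariant models for causal transfer learning. *J. Mach. Learn. Res.*, 19, 2018.
- E. Rosenfeld, P. Ravikumar and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Wu, J. Liu, P. Cui and Z. S. Wu. Bridging multicalibration and out-of-distribution generalization beyond covariate shift. arXiv:2406.00661, 2024.
- S. Zuo and Y. Wang. Environment-adaptive covariate selection: learning when to use spurious correlations for out-of-distribution prediction. arXiv:2601.02322, 2026.

## Appendix A. Supporting examples and remarks

### A.1 Sharpness of Theorem 4

Let $d=\rho/2$, and write $x=(x^0,\dots,x^K)$ with blocks in $\mathbb R^d$. Let $\Sigma_1=I$, and let $\mathcal L$ be spanned by the matrices of the forms $T_k=\langle x^0,x^k\rangle$, $k\in[K]$. Every nonzero element of $\mathcal L$ has $2d$ nonzero eigenvalues of equal modulus, so $\rho(I)=2d$.

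Let $x^\top\gamma_1=x^0_1$, and let $\mathcal D$ be spanned by the coordinate directions of $x^1_1,\dots,x^K_1$. Then $V^*(I)=1$. The function $h=\sum_kT_kx_1^k$ belongs to $\mathcal F^{\rm res}$ and satisfies

$$\mathbb E[hX^0_1]=K,\qquad \mathbb Eh^2=K(d+2)+K(K-1).$$

Hence $V(I)\le\min_{a\in\mathbb R}\mathbb E(X^0_1-ah)^2=1-K/(d+K+1)$.

### A.2 Effective rank of a random subspace

Let $G_1,\dots,G_K$ be standard, with $K\le p$, and let $G_\zeta=\sum_k\zeta_kG_k$. For a fixed unit vector $\zeta$, we have $\|G_\zeta\|\le C\sqrt p$ with probability at least $1-e^{-3p}$. A $1/2$-net of size $5^K$ extends this to all unit vectors, at the cost of a factor two.

The minimum of $\|G_\zeta\|_F$ over unit vectors is the smallest singular value of a $p(p+1)/2\times K$ Gaussian matrix. It is at least $cp$ with probability tending to one (for these bounds see Vershynin, 2018, Chapter 4). Hence $\rho(I)\ge cp$. Finally, $\rho(\Sigma)\ge\rho(I)/\kappa^2$ whenever $\Sigma$ has condition number at most $\kappa$.

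## Appendix B. Auxiliary results

In this section $X\sim N(0,I_p)$, with density $\phi$, and $c,C$ denote positive universal constants. Let $A_1,\dots,A_K$ be symmetric matrices such that $A_\zeta:=\sum_k\zeta_kA_k$ satisfies

$$\|A_\zeta\|_F=\|\zeta\|,\qquad\|A_\zeta\|\le\|\zeta\|/\sqrt\rho\qquad\text{for all }\zeta\in\mathbb R^K.$$

We assume that $\varepsilon:=K/\rho\le\varepsilon_0$ for a small universal constant $\varepsilon_0\le1/4$. Define

$$Z(x):=(x^\top A_kx-\operatorname{tr}A_k)_{k\le K},\qquad J(x):=[A_1x,\dots,A_Kx],\qquad\Gamma:=J^\top J,$$

and $\mathcal T:=\sigma(Z)$. An omitted argument is always $x$ or $X$. We have $\mathbb E\|Z\|^2=2K$, and

$$J(x)\zeta=A_\zeta x,\quad J(x)^\top e=J(e)^\top x,\quad\|J(x)\|^2\le\|x\|^2/\rho,\quad\|J(x)\|_F^2\le\varepsilon\|x\|^2. \tag{5}$$

For a unit vector $\zeta$, we have $\zeta^\top\Gamma\zeta=X^\top A_\zeta^2X$. The matrix $A_\zeta^2$ has trace one, and both $\|A_\zeta^2\|$ and $\|A_\zeta^2\|_F^2$ are at most $1/\rho$. The Hanson–Wright inequality gives $\mathbb P(|\zeta^\top\Gamma\zeta-1|>1/8)\le2e^{-c\rho}$. A $1/4$-net then yields

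$$\mathbb P(\|\Gamma-I\|>1/4)\le2\cdot9^Ke^{-c\rho}\le C\varepsilon. \tag{6}$$

Let $O:=\{x:\|\Gamma-I\|<3/4\}$. On $O$, let $Q:=J\Gamma^{-1}J^\top$, the projection onto the normal space of the level set of $Z$. Let $\chi$ be the piecewise linear function of $\|\Gamma-I\|$ that equals one on $[0,1/4]$ and zero on $[1/2,\infty)$. Set

$$B:=\chi\,(I-Q),\qquad N:=I-\mathbb E[B\mid\mathcal T]\succeq0,$$

with $B=0$ outside $O$.

On $O$ we have $\|J\|^2\le2$ and $\|\Gamma^{-1}\|\le4$. By (5), the derivatives of $J$, $\Gamma^{-1}$, $Q$ and $\chi$ in any unit direction have norm at most $C/\sqrt\rho$ there, wherever they exist. In particular, $B$ is $C/\sqrt\rho$-Lipschitz on $\mathbb R^p$ in operator norm.

**Lemma 1.** $\mathbb E\|N\|\le C\varepsilon$.

*Proof.* Let $e(Z)$ be a measurable unit leading eigenvector of $N$. Since $I-B\preceq(1-\chi)I+4\cdot\mathbf 1_OJJ^\top$, it suffices by (6) to prove

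$$\mathbb E\big[\mathbf 1_O\|J(X)^\top e(Z)\|^2\big]\le C\varepsilon. \tag{7}$$

We thicken each level set to a tube. Define

$$\Phi:O\times(-1,1)^K\to\mathbb R^p\times\mathbb R^K,\qquad\Phi(x,\zeta)=(y,z):=(x+A_\zeta x,\;Z(x)).$$

On this domain $\|\zeta\|^2\le K$ and $\|A_\zeta\|\le1/2$.

The map $\Phi$ is injective, by a Lagrangian argument as in Cifuentes et al. (2020). Indeed, $x$ is the unique minimizer of the strictly convex function $w\mapsto\|w-y\|^2+w^\top A_\zeta w$. The second term is constant on $\{Z=z\}$, so $x$ is the unique point of that set nearest to $y$. The equation $J(x)\zeta=y-x$ then determines $\zeta$.

Using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, we get

$$|\det D\Phi|=\det(I+A_\zeta)\det\big(2J^\top(I+A_\zeta)^{-1}J\big)\ge e^{\operatorname{tr}A_\zeta-K}\,3^{-K}.$$

Also $\phi(y)=\phi(x)\exp(-x^\top A_\zeta x-\|J\zeta\|^2/2)$. Together these give

$$\phi(y)\,|\det D\Phi|\ge\phi(x)\,e^{-\zeta^\top z-CK}. \tag{8}$$

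Let $F(y,z):=\frac\rho4\|J(y)^\top e(z)\|^2-\|z\|^2$. For a fixed unit vector $e$, (5) gives

$$\int\exp\big(\tfrac\rho4\|J(y)^\top e\|^2\big)\phi(y)\,dy=\det\big(I_K-\tfrac\rho2J(e)^\top J(e)\big)^{-1/2}\le2^{K/2}.$$

Hence $\iint e^{F(y,z)}\phi(y)\,dy\,dz\le(2\pi)^{K/2}$.

Now let $\zeta$ be uniform on the cube and independent of $X$, and put $H:=F(X+A_\zeta X,Z)-\zeta^\top Z$. Changing variables and using (8), we obtain $\mathbb E[\mathbf 1_Oe^H]\le e^{CK}$. Since $H\le CK+e^{H-CK}$, it follows that $\mathbb E[\mathbf 1_OH]\le CK+1$. As $\mathbb E[\mathbf 1_O\zeta^\top Z]=0$ and $\mathbb E\|Z\|^2=2K$, this gives

$$\mathbb E\big[\mathbf 1_O\|J(X+A_\zeta X)^\top e(Z)\|^2\big]\le C\varepsilon.$$

Finally, $J$ is linear, and on $O$ we have $\|J(A_\zeta X)\|^2\le\|J(X)\zeta\|^2/\rho\le2\varepsilon$. This proves (7). ∎

For a vector field $\xi$, write $\nabla^*\xi:=x^\top\xi-\operatorname{div}\xi$. We use two Gaussian integration by parts formulas (Nualart, 2006, Section 1.3). For bounded Lipschitz fields $\xi,\eta$, and for smooth $\varphi$ such that $\varphi$ and $\nabla\varphi$ grow at most polynomially,

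$$\mathbb E[\varphi\,\nabla^*\xi]=\mathbb E[\nabla\varphi^\top\xi],\qquad\mathbb E[\nabla^*\xi\;\nabla^*\eta]=\mathbb E[\xi^\top\eta+\operatorname{tr}(D\xi\,D\eta)]. \tag{9}$$

Define $\psi(x)\in\mathbb R^p$ by $e^\top\psi=\nabla^*(Be)$ for all $e\in\mathbb R^p$, and let $S:=\mathbb E[\psi\psi^\top\mid\mathcal T]$.

**Lemma 2.**

*(i) $\mathbb E[X\psi^\top\mid\mathcal T]=I-N$.*

*(ii) $\mathbb E[e^\top Se]\le1+C\varepsilon$ for every fixed unit vector $e$.*

*(iii) $\|S\|\le C(1+\|Z\|/\sqrt\rho)$ almost surely.*

*Proof.* Fix a unit vector $e$ and let $\xi=Be$. Then $\|\xi\|\le1$, $\|D\xi\|\le C/\sqrt\rho$ and $J^\top\xi=0$. Let $h\in C_c^\infty(\mathbb R^K)$. The gradient of $h(Z(x))$ is $2J\nabla h$, which is orthogonal to $\xi$.

(i) Taking $\varphi=h(Z)x_i$ in (9) gives $\mathbb E[h(Z)X_i\,e^\top\psi]=\mathbb E[h(Z)\xi_i]$. Since $h$ is arbitrary, the claim follows.

(ii) On $O$, differentiating the projection gives

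$$D(Qe)=(I-Q)A_\lambda+J\Gamma^{-1}J\big((I-Q)e\big)^\top,\qquad\lambda:=\Gamma^{-1}J^\top e.$$

By (5) and $\|\nabla\chi\|^2\le C/\rho$, it follows that

$$\|D\xi\|_F^2\le C\,\mathbf 1_O\big(\|J^\top e\|^2+\varepsilon\big)\le C. \tag{10}$$

Moreover, $\mathbb E\|J(X)^\top e\|^2=\|J(e)\|_F^2\le\varepsilon$. Taking $\eta=\xi$ in (9) yields $\mathbb E(e^\top\psi)^2\le1+\mathbb E\|D\xi\|_F^2\le1+C\varepsilon$.

(iii) Differentiating $J^\top\xi=0$ in the direction $\xi$ gives $J^\top(D\xi)\xi=-\nu$, where $\nu:=(\xi^\top A_k\xi)_k=J(\xi)^\top\xi$. Taking $\eta=h(Z)\xi$ in (9), we obtain

$$\mathbb E[h(Z)(e^\top\psi)^2]=\mathbb E\big[h(Z)\{\|\xi\|^2+\operatorname{tr}((D\xi)^2)\}\big]-2\,\mathbb E[\nabla h(Z)^\top\nu].$$

Let $\mu:=\Gamma^{-1}\nu$ on $O$ and $\mu:=0$ elsewhere. Then $2\nabla h^\top\nu=(2J\nabla h)^\top J\mu$, and the field $J\mu$ is bounded and Lipschitz. By (9), the last term equals $-\mathbb E[h(Z)\nabla^*(J\mu)]$. Since $\nabla^*(J\mu)=\mu^\top Z-\operatorname{tr}(D\mu\,J)$, we conclude that

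$$e^\top Se=\mathbb E\big[\|\xi\|^2+\operatorname{tr}((D\xi)^2)-\mu^\top Z+\operatorname{tr}(D\mu\,J)\;\big|\;\mathcal T\big].$$

By (5), $\|\nu\|\le1/\sqrt\rho$ and $\|D\nu\|=2\|J(\xi)^\top D\xi\|\le C/\rho$. Hence $\|\mu\|\le C/\sqrt\rho$ and $\|D\mu\|\le C/\rho$. The matrix $D\mu\,J$ has size $K\times K$, so its trace is at most $C\varepsilon$ in absolute value. Together with (10), this gives $e^\top Se\le C(1+\|Z\|/\sqrt\rho)$ almost surely. It remains to let $e$ range over a countable dense set of unit vectors. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

For $h\in\mathcal H$, let $Rh:=g^\top\mathbb E[gg^\top\mid\mathcal T]^\dagger\mathbb E[gh\mid\mathcal T]$. This is the least squares fit of $h$ on $g$ under the conditional law. Hence $\mathbb E[(Rh)^2\mid\mathcal T]\le\mathbb E[h^2\mid\mathcal T]$, $Rh\in\mathcal F^{\rm res}$ and $h-Rh\in\mathcal F^{\rm inv}$. The two spaces are orthogonal given $\mathcal T$, and therefore under every $P_t$ and under $\bar P$. Since they sum to $\mathcal H$, they are closed and form a decorrelating partition.

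Let $(\mathcal F,\mathcal F')$ be any decorrelating partition. Averaging over $t$ shows that $\mathcal F'=\mathcal F^\perp$. If $\Pi$ is the projection onto $\mathcal F$, then for $f\in\mathcal F$,

$$\mathbb E_t(m_t-f)^2=\mathbb E_t(m_t-\Pi m_t)^2+\mathbb E_t(\Pi m_t-f)^2.$$

Since $\ell_t>0$, the unique minimizer is $\Pi m_t$. Thus $\mathcal F$ is opt-invariant if and only if all $g_i$ lie in $\mathcal F'$. This proves the opt-invariance of $\mathcal F^{\rm inv}$ and formula (2).

Finally, let $\mathcal F$ be opt-invariant. For $h\in\mathcal F'$, decorrelation says that $\ell_th\perp\mathcal F$, so $\ell_th\in\mathcal F'$. By iteration, $\pi(\ell_1,\dots,\ell_n)g_i\in\mathcal F'$ for every polynomial $\pi$. For $f\in\mathcal F$, the image of the signed measure $fg_i\,d\bar P$ under $(\ell_1,\dots,\ell_n)$ therefore has all moments zero. It is supported in $[0,n]^n$, so it vanishes. Hence $f\in\mathcal F^{\rm inv}$. ∎

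### C.2 Proof of Theorem 2

Every admissible Gaussian law has a positive $\mathcal T$-measurable density with respect to $P_1$, and so has the same conditional law given $\mathcal T$. By (3), $f_\beta$ is odd, is linear in $\beta$, vanishes for $\beta\in\mathcal D$, and satisfies

$$\mathbb E[f_\beta W^\top X\mid\mathcal T]=0,\qquad\mathbb E[f_\beta^2\mid\mathcal T]=\min_{b\in\beta+\mathcal D}b^\top Mb. \tag{11}$$

In particular, $f^{\rm inv}$ has mean zero and variance $V(\Sigma)$.

Suppose that $f$ is square integrable and $\mathbb E[fW^\top X\mid\mathcal T]=0$. We have $X^\top\gamma-f^{\rm inv}=a^\top W^\top X$ with $a$ measurable with respect to $\mathcal T$. Hence $\operatorname{Cov}(Y,f)=\operatorname{Cov}(f^{\rm inv},f)$, which gives (4). Taking $f=f^{\rm inv}$ proves (i).

Now let $f$ be never harmful. Its explained variance is affine in $\gamma$ and bounded below on $\gamma_1+\mathcal D$. Therefore $\mathbb E_\Sigma[fW^\top X]=0$ for all admissible $\Sigma$. Let $T=(X^\top A_kX)_k$ for a basis $A_1,\dots,A_K$ of $\mathcal L$. For all $\zeta$ near zero,

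$$\mathbb E_{\Sigma_1}\big[e^{-\zeta^\top T/2}\,\mathbb E[fW^\top X\mid\mathcal T]\big]=0.$$

Uniqueness of Laplace transforms gives $\mathbb E[fW^\top X\mid\mathcal T]=0$, so (4) holds.

For the last claim, choose coordinates adapted to $\mathcal S^{\rm inv}\oplus\mathcal S^{\rm res}$. All $\Sigma_t$ are then block diagonal, and hence so is every admissible $\Sigma$. Since $\gamma-\beta^{\rm inv}\in\mathcal S^{\rm res}$, the explained variance of $\beta^{\rm inv}$ is $(\beta^{\rm inv})^\top\Sigma\beta^{\rm inv}\ge0$. ∎

### C.3 Proof of Theorem 3

(i) Fix $\delta\in\mathcal D\setminus\{0\}$. If $x^\top b$ is never harmful, then $b^\top(\Sigma_1^{-1}+sA_1)^{-1}\delta=0$ for all small $s$. Hence $b$ is orthogonal to $(\Sigma_1A_1)^j\Sigma_1\delta$ for $j=0,\dots,p-1$. The determinant of these $p$ vectors is a polynomial in $A_1$. It is nonzero when $\Sigma_1^{1/2}A_1\Sigma_1^{1/2}$ has simple eigenvalues and no eigenvector orthogonal to $\Sigma_1^{1/2}\delta$. It is therefore nonzero almost everywhere, which forces $b=0$.

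(ii) It suffices to show that $M\succ0$ almost surely. We may assume that $K=p-1$. Otherwise we add generic matrices and use that a conditional expectation of a positive definite matrix is positive definite.

Let $\xi(x)$ be the cross product of $A_1x,\dots,A_{p-1}x$. This polynomial field is tangent to the level sets of $T(x)=(x^\top A_kx)_k$. With $\partial:=\xi^\top\nabla$, define the polynomial

$$\omega(A,x):=\det(x,\partial x,\dots,\partial^{p-1}x).$$

It is the Wronskian of the coordinates along the integral curves of $\xi$.

To see that $\omega\not\equiv0$, take $A_k=e_ke_k^\top-e_pe_p^\top$. The curve

$$s\mapsto\big(\sqrt{s^2+1},\dots,\sqrt{s^2+p-1},\,s\big)$$

lies in a level set, and $\xi\ne0$ on it. It is therefore locally an analytic reparametrization of an integral curve. Its coordinates are linearly independent, because the square roots have distinct branch points. Linearly independent analytic functions have a Wronskian that is not identically zero.

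For almost every $A$, the open set $\{x:\omega(A,x)\ne0\}$ thus has full measure. On this set $\xi\ne0$, so $T$ is a submersion. By the coarea formula, the conditional law of $X$ given $T$ has a density with respect to arc length on the level curve within this set. On that curve every nonzero linear form $e^\top x$ has only isolated zeros, since $\omega\ne0$. Hence, almost surely, $e^\top Me>0$ for all $e\neq0$.

(iii) We use a dimension count, as in Huang et al. (2021). Fix $x\ne0$ and let $d=p(p+1)/2$. Consider the tuples $(x',A_1,\dots,A_K)$ with $x'\ne\pm x$ and $\langle A_k,xx^\top-x'x'^\top\rangle=0$ for all $k$. They form a manifold of dimension $p+K(d-1)<Kd$, so their projection onto $(A_1,\dots,A_K)$ is a null set.

By Fubini's theorem, for almost every $A$ the level set through $X$ is almost surely $\{\pm X\}$. Then $M=XX^\top$. Since $X^\top\delta\ne0$ almost surely, $\min_{b\in\gamma_1+\mathcal D}(b^\top X)^2=0$, and $f^{\rm inv}=0$ by (11). By (4), every never harmful predictor has variance zero. ∎

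### C.4 Proof of Theorem 4

After replacing $X$ by $\Sigma^{-1/2}X$, we may assume that $\Sigma=I$. If $V^*=0$, there is nothing to prove. Otherwise we rescale so that the shortest vector $u$ of $\gamma_1+\mathcal D$ has norm one. Then $u^\top b=1$ for all $b\in\gamma_1+\mathcal D$. Since $V\ge0$, we may assume that $\varepsilon=K/\rho\le\varepsilon_0$. We apply Appendix B to a Frobenius-orthonormal basis of $\mathcal L$.

Let $\mathcal E:=\{\|N\|\le1/2,\ \|Z\|^2\le\rho\}\in\mathcal T$. Lemma 1 and Markov's inequality give $\mathbb P(\mathcal E^c)\le C\varepsilon$.

On $\mathcal E$, let $v:=(I-N)^{-1}u$, so that $\|v-u\|\le2\|N\|\le1$. By Lemma 2(i), every $b$ with $u^\top b=1$ satisfies

$$0\le\mathbb E[(b^\top X-v^\top\psi)^2\mid\mathcal T]=b^\top Mb-2+v^\top Sv.$$

By Lemma 2(iii), $\|S\|\le C$ on $\mathcal E$, and therefore $v^\top Sv\le u^\top Su+C\|N\|$. Taking expectations and using Lemmas 1 and 2(ii), we obtain

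$$V\ge2\,\mathbb P(\mathcal E)-\mathbb E[u^\top Su]-C\,\mathbb E\|N\|\ge1-C\varepsilon.$$

The converse statement is proved in Appendix A.1. ∎

### C.5 Proof of Theorem 5

We combine a second moment bound with a spectral estimate, following the approach of Mondelli and Montanari (2019) for rank-one measurements. Let $G=(G_1,\dots,G_K)$ be the standard matrices spanning $\mathcal L$. Write $X=\|X\|\theta$ and $y_k=\theta^\top G_k\theta$. Let $u$ be the shortest vector of $\gamma_1+\mathcal D$, a unit vector orthogonal to $\mathcal D$. Expectations now include $G$.

(i) Let $\Theta:=\mathbb E[\theta\theta^\top\mid G,y]$. The map $M\mapsto\min_bb^\top Mb$ is concave, so additionally conditioning on $\|X\|$ can only lower its expectation. Since $\|X\|$ is independent of $(\theta,G)$,

$$1\ge\mathbb EV(I)\ge\mathbb E\min_{b\in u+\mathcal D}b^\top(p\Theta)b. \tag{12}$$

For $a\in(0,1)$, let $y^a=\sqrt a\,y+\sqrt{1-a}\,y'$, where $y'\sim N(0,I_K)$ is independent of everything else. Given $\theta$, the pair $(G,y^a)$ has a density $L_\theta$ with respect to the product $P_0$ of its marginals. Mehler's formula gives

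$$\mathbb E_0[L_\theta L_{\theta'}]=\big(1-a(\theta^\top\theta')^2\big)^{-K}.$$

For independent uniform $\theta$ and $\theta'$, the variable $U=(\theta^\top\theta')^2$ has the $\mathrm{Beta}(\frac12,\frac{p-1}2)$ law. Let $\Psi$ be a continuous matrix-valued function with $\|\Psi\|_F\le1$. The Cauchy–Schwarz inequality under $P_0$ gives

$$\big(\mathbb E\langle\Psi(G,y^a),\theta\theta^\top\rangle\big)^2\le\mathbb E[U(1-U)^{-K}]=\frac{\mathrm B(\frac32,\frac{p-1}2-K)}{\mathrm B(\frac12,\frac{p-1}2)}=O(1/p),$$

where $\mathrm B$ is the beta function and we used $\alpha<1/2$. Let $a\uparrow1$, and then approximate $\Theta/\|\Theta\|_F$ in $L^1$ by such functions $\Psi$. This yields $\mathbb E\|\Theta\|_F^2\le\mathbb E\|\Theta\|_F\to0$.

The law of $\Theta$ is orthogonally invariant, and $\operatorname{tr}\Theta=1$. For a fixed unit vector $w$, the variable $p\,w^\top\Theta w$ therefore has mean one and second moment $\frac{p}{p+2}(1+2\mathbb E\|\Theta\|_F^2)\to1$. By polarization, the compression of $p\Theta$ to the $(r+1)$-dimensional span of $u$ and $\mathcal D$ tends to the identity in probability. The minimum in (12) thus tends to one in probability, and Fatou's lemma proves (i).

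(ii) The matrix $H:=\sqrt{2/p}\,\sum_ky_kG_k/\|y\|$ is a function of $G$ and $(X^\top G_kX)_k$. Given $\theta$, the $y_k$ are independent standard normal variables. They are independent of the components of the $G_k$ orthogonal to $\theta\theta^\top$. Hence, in operator norm,

$$H=\sqrt{2\alpha}\,\theta\theta^\top+\sqrt{2/p}\,G_0+o_{\mathbb P}(1),$$

with $G_0$ standard and independent of $\theta$.

For $\lambda>1$, the two largest eigenvalues of $\lambda\theta\theta^\top+\sqrt{2/p}\,G_0$ converge to $\lambda+1/\lambda$ and $2$. The squared inner product of its leading unit eigenvector with $\theta$ converges to $1-\lambda^{-2}$ (Benaych-Georges and Nadakuditi, 2011). Because of this spectral gap, the leading unit eigenvector $v$ of $H$ satisfies $(v^\top\theta)^2\to q$ in probability.

Fix a unit vector $w\in\mathcal D$ and let $h:=p\,(v^\top u)(v^\top w)\,w^\top X$. The coefficient of $w^\top X$ does not depend on the sign of $v$, and it is $\mathcal T$-measurable given $G$. Hence $\mathbb EV(I)\le\mathbb E(u^\top X-ah)^2$ for every $a\in\mathbb R$.

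Choose the sign so that $v^\top\theta\ge0$. By orthogonal invariance, we may replace $(u,w)$ by an independent uniformly distributed orthonormal pair. The vectors $(\sqrt p\,v^\top u,X^\top u)$ and $(\sqrt p\,v^\top w,X^\top w)$ have bounded moments of every order. They converge jointly to two independent normal pairs with unit variances and correlation $\sqrt q$. Therefore $\mathbb E[h\,u^\top X]\to q$ and $\mathbb Eh^2\to1+2q$. The choice $a=q/(1+2q)$ proves (ii). ∎

### C.6 Proof of Proposition 1

We may assume that $\Sigma=I$, so that $\Sigma_t^{-1}\preceq\kappa I$. By (11), the derivation of (4) applies to $f_{\hat\gamma}$, conditionally on the historical data. For every admissible $\gamma$, we get

$$\Delta\!\operatorname{Var}_{I,\gamma}(f_{\hat\gamma})=V(I)-\operatorname{Var}(f_{\hat\gamma-\gamma_1})\ge V(I)-\|\Pi_{\mathcal D^\perp}(\hat\gamma-\gamma_1)\|^2.$$

For a unit vector $w\perp\mathcal D$, the independent variables $w^\top\Sigma_t^{-1}X_tY_t$ all have mean $w^\top\gamma_1$. Their second moments are at most $\kappa(\sigma^2+3\tau^2)$. Summing the variances of $w^\top\hat\gamma$ over an orthonormal basis of $\mathcal D^\perp$ gives the claim. ∎
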